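# A short proof of the convergence rate of the VLMC-sieve bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann showed that the sieve bootstrap with variable length Markov chains [VLMC] estimates the variance of a normalized average of a stationary categorical time series with error $O_P(\log(n)^6n^{-1/2})$. We give a short, self-contained proof. It needs only part of his assumptions and yields the sharp rate $O_P(n^{-1/2})$.

The main observation is that these assumptions, although formulated for memory of unbounded length, force the process to be a Markov chain of finite order. A likelihood ratio bound then controls the context algorithm, and a single matrix inverse controls the variance. Consistency of the bootstrap distribution follows from the same lemmas.

**Key Words.** Categorical time series, context algorithm, fundamental matrix, Markov order, variance estimation.

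## 1 Introduction

The variance of an average of dependent observations involves autocovariances at all lags. The block bootstrap of Künsch (1989) estimates it, after normalization, with an error which is typically of order $n^{-1/3}$. For categorical data, one can instead fit a VLMC with the context algorithm of Rissanen (1983) and simulate from the fit, see Bühlmann and Wyner (1999). The main result of Bühlmann (2001, Theorem 3.2) bounds the error of this scheme by $O_P(\log(n)^6n^{-1/2})$.

His proof, the only one we know of, follows a sequence of Markov approximations whose order may grow like $\log(n)$. It takes consistency of the fitted tree from Ferrari (1999), see also Ferrari and Wyner (2003). It then uses an exponential inequality for mixing sequences, Doeblin conditions for the approximating and the fitted chains, and path expansions of the autocovariances up to lag $\log(n)^2$. We replace all of this, including the imported consistency theorem, by three elementary facts.

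(i) *The assumptions imply finite memory.* One condition requires the last lag of every terminal context to change the transition law by at least $const.\,n^{-1/2}$. Another, applied at sample size $n^{3/4}$, limits the effect of the deepest lags to about $n^{-3/4}$. Both can hold only if the tree stops growing.

(ii) *The fitted transition probabilities have error $O_P(n^{-1/2})$.* Each pruning statistic beyond the true order is bounded by the logarithm of one of polynomially many likelihood ratios, so Markov's inequality suffices.

(iii) *The limiting variance of a finite chain is a locally Lipschitz function of its transition matrix.*

We have not seen (i) in the literature. It is deduced from the original assumptions, so no process covered by the original theorem is lost.

The ideas behind (ii) and (iii) are known. Controlling overfitting by a change of measure and a count of empirical distributions goes back to Weinberger, Rissanen and Feder (1995) and Bühlmann and Wyner (1999). Garivier and Leonardi (2011) combine martingale bounds with the fact that a sample contains at most $n^2$ words, which we also use. For (iii) we use the fundamental matrix, as in Schweitzer (1968), and the martingale decomposition of Gordin and Lifšic (1978).

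Bootstrapping a finite chain of known order was studied by Kulperger and Prakasa Rao (1989) and Datta and McCormick (1995). For recent work on controlled and countable chains, see Su, Banerjee and Klabjan (2026) and Bouzebda and Trevezas (2027).

## 2 The VLMC-sieve bootstrap

Let $X_1,\ldots,X_n$ be observations from a stationary process with law $P$ and values in a set $\mathcal X$ of $k<\infty$ letters. Words are written with the most recent letter first, $x_i^j=x_j\ldots x_i$. Thus, for letters $a$ and $u$, the word $aw$ continues $w$ into the future and $wu$ continues it into the past. We write $|w|$ for the length of $w$ and $w[j]$ for its prefix of length $j$.

Let $P(w)$ be the stationary probability of $w$, and let $P_w(a)=P(aw)/P(w)$ be the law of the next letter. For an infinite past $x$, the corresponding conditional law is $P_x$. The norm $\|\cdot\|$ is the sum of absolute entries, and $D$ is the Kullback–Leibler divergence.

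### 2.1 Contexts and the sieve

The *context* $c(x)$ is the shortest prefix $w$ of $x$ with $P_w=P_x$, or $x$ itself if there is none. The *order* is $p=\sup_x|c(x)|\le\infty$.

Given depths $d_n\to\infty$, let $c_n(x)$ be $c(x)$ cut off after $d_n$ letters, and let $\tau_n$ be the set of values of $c_n$. Its longest words have length $p_n=\min(p,d_n)$. The set $\tau_n^T$ of *terminal nodes* consists of those $w\in\tau_n$ with $wu\notin\tau_n$ for every letter $u$.

### 2.2 The context algorithm

Let $N(w)$ count the occurrences of $w$ in the sample, and put
$$
N_-(w)=\sum_aN(aw),\qquad \hat P_w(a)=\frac{N(aw)}{N_-(w)},\qquad \Delta_{wu}=N_-(wu)\,D(\hat P_{wu}\,\|\,\hat P_w).
$$
The algorithm starts from the tree of all words occurring at least twice, with the empty word as its root. It deletes leaves $wu$ with $\Delta_{wu}<K_n$ until there are no such leaves left. The cutoff satisfies
$$
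K_n\sim C\log(n),\qquad C>2k+4. \tag{2.1}
$$
The fitted context $\hat c(x)$ is the longest prefix of $x$ which has been retained.

Bühlmann (2001) divides by $N(w)$, which exceeds $N_-(w)$ by at most one. We use $N_-(w)$ so that the fitted probabilities sum to one. The two versions of $\Delta_{wu}$ differ by at most one, and the proofs apply to either, since only (2.1) is used about the cutoff.

### 2.3 Resampling

The bootstrap sample $X_1^*,\ldots,X_n^*$ is drawn from a stationary chain with transition laws $\hat P_{\hat c(x)}$. [The proofs show that its stationary law is unique with probability tending to one.] For a statistic $\hat\theta_n$, the same function of the bootstrap sample is denoted by $\hat\theta_n^*$. Starred probabilities and variances are conditional on the data.

## 3 Theoretical properties

We keep the labels and theorem numbers of Bühlmann (2001). The basic assumption is

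**(A)** $P$ is stationary, with strong mixing coefficients $\alpha(j)\le const.\,\rho^j$ for some $0\le\rho<1$.

His conditions (B1) and (B2) on the sieve are restated in Appendix A.1.

The first result is a by-product of our argument. Let $P^{(m)}$ be the law of $m$ consecutive letters, $\hat P^{(m)}_{emp}$ its empirical version, and $P^{*(m)}$ its counterpart under the fitted chain.

**Theorem 3.1** *Assume (A), (B1) and (B2). Let $\hat\theta_n=T(\hat P^{(m)}_{emp})$, where $T$ is real-valued and continuously differentiable at $P^{(m)}$. Put $\theta=T(P^{(m)})$ and $\theta^*=T(P^{*(m)})$. If the normal limit of $n^{1/2}(\hat\theta_n-\theta)$ has positive variance, then*
$$
\sup_{z\in\mathbb R}\left|\mathbb P^*[n^{1/2}(\hat\theta_n^*-\theta^*)\le z]-\mathbb P[n^{1/2}(\hat\theta_n-\theta)\le z]\right|=o_P(1).
$$

The main result concerns the averages
$$
\hat\theta_n=(n-m+1)^{-1}\sum_{t=1}^{n-m+1}g(X_t,\ldots,X_{t+m-1}), \tag{3.1}
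$$
for any $m\in\mathbb N$ and any $g:\mathcal X^m\to\mathbb R$.

**Theorem 3.2** *Assume (A), (B1) and (B2), and let $\hat\theta_n$ be given by (3.1). Then*
$$
n\operatorname{Var}^*(\hat\theta_n^*)-n\operatorname{Var}(\hat\theta_n)=O_P(n^{-1/2}).
$$

Both theorems are proved in Appendix A.2. The original Theorem 3.2 assumes (A) and conditions (B1'), (B2'), (B3'), which include (B1) and (B2), and its bound has an additional factor $\log(n)^6$. It is therefore contained in the statement above.

**Example 3.1.** The rate cannot be improved. Let the $X_t$ be independent Bernoulli$(\theta)$ variables with $\theta\notin\{0,1/2,1\}$, and let $\hat\theta_n=\overline X_n$. Here $p=0$, so by Lemma A.2 only the root is retained with probability tending to one. The error in Theorem 3.2 then equals $\overline X_n(1-\overline X_n)-\theta(1-\theta)$. Multiplied by $n^{1/2}$, it converges in law to $\mathcal N(0,(1-2\theta)^2\theta(1-\theta))$.

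## 4 Conclusions

Under the assumptions of Bühlmann (2001), the VLMC-sieve bootstrap estimates variances at the parametric rate, without knowledge of the order of the chain.

The proof also clarifies the scope of these assumptions: they admit no process with infinitely long memory. We make no claim about the accuracy of the method for such processes, which calls for different conditions. A central limit theorem for another bootstrap of infinite order chains is given by Collet, Duarte and Galves (2005).

## A Appendix: Theory

### A.1 Assumptions

The following conditions are those of Bühlmann (2001, Appendix B.1), in our notation. As there, $P$ does not depend on $n$.

**(B1)** Put
$$
p_{min,T}=\min_{w\in\tau_n^T}P(w),\qquad p_{sep,T}=\min_{wu\in\tau_n^T,\ u\in\mathcal X}\|P_{wu}-P_w\|,
$$
with $\min\emptyset=\infty$. There are depths $d_n\sim C_d\log(n)$, $0<C_d<\infty$, such that:

(a) $\operatorname{card}(\tau_n)=o(n)$.

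(b) $p_{min,T}^{-1}=O(n^\beta)$ for some $0\le\beta<1/2$.

(c) $p_{sep,T}^{-2}=O\big((np_{min,T}^{(1-\gamma)/2})^{1-\gamma}/\log(n)^{1+\delta}\big)$ for some $0\le\gamma<1$ and $\delta>0$.

(d) $\big(\min_{a\in\mathcal X,\,w\in\tau_n^T}P_w(a)\big)^{-1}=O(n)$.

(e) For some $0\le\eta_n=o(\log(n)/n)$, we have $P_v(a)\ge(1-\eta_n)P_y(a)$ for all letters $a$, all $y\in\mathcal X^{n-1}$ with $P(y)>0$, and all prefixes $v\in\tau_n$ of $y$.

**(B2)** There are depths $d_n\sim C_d\log(n)$, $0<C_d<\infty$, such that $\big(\min_{w\in\mathcal X^{p_n}}P(w)\big)^{-1}=O(n^\lambda)$ for some $0<\lambda<\infty$.

Conditions (B1') and (B2') add a lower bound on $C_d$ and the requirement $p_{min,T}^{-1}=O(p_n)$. Conditions (B3) and (B3') bound the influence of the remote past. None of these additions is needed here, and from (B1) we use only (c) and (e).

### A.2 Proofs

We begin with the reduction to finite memory.

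**Lemma A.1** *Under (B1) and (B2), the order $p$ is finite, $P$ is a Markov chain of order $p$, and $P(w)>0$ whenever $|w|\le p$.*

*Proof:* Since $p_n\to p$, condition (B2) shows that every finite word of length at most $p$ has positive probability.

Let $v\in\tau_j$, and let $z$ be a word with prefix $v$ such that $|z|<j$ and $P(z)>0$. The law $P_z$ is an average of the laws $P_y$ over the extensions $y$ of $z$ to length $j-1$. Hence (e), at sample size $j$, gives $P_z(a)-P_v(a)\le\eta_jP_z(a)$ for all $a$. Therefore
$$
\|P_z-P_v\|=2\sum_a\big(P_z(a)-P_v(a)\big)^+\le2\eta_j. \tag{A.1}
$$

Suppose that $p=\infty$. Put $j=\lceil n^{3/4}\rceil$, so that $d_j<d_n<j$ for large $n$. Choose a past $x$ with $|c(x)|>d_n$, and write $x[d_n]=wu$ with $u\in\mathcal X$. Then $wu\in\tau_n^T$, and both $w$ and $wu$ have the prefix $x[d_j]\in\tau_j$. Two applications of (A.1) give
$$
p_{sep,T}\le\|P_{wu}-P_w\|\le4\eta_j=o(n^{-3/4}\log(n)).
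$$
But (c) implies $p_{sep,T}^{-2}=O(n)$, a contradiction. Thus $p<\infty$.

For large $j$, the set $\tau_j$ is now the set of all contexts. Any word $z$ with $|z|\ge p$ and $P(z)>0$ has a context $v$ as a prefix. Letting $j\to\infty$ in (A.1), for $z$ and for $z[p]$, gives $P_z=P_v=P_{z[p]}$. This is the Markov property. □

Next we analyze the fit. There is no need to identify the context tree itself.

**Lemma A.2** *Assume (A), (B1) and (B2). With probability tending to one, $|\hat c(x)|\le p$ for all $x$. Moreover,*
$$
\sup_x\|\hat P_{\hat c(x)}-P_{x[p]}\|=O_P(n^{-1/2}).
$$

*Proof:* For a fixed word $w$, summing the covariance bounds from (A) gives $\operatorname{Var}(N(w))=O(n)$. Hence $N(w)/n=P(w)+O_P(n^{-1/2})$, and by Lemma A.1,
$$
\max_{|w|\le p}\|\hat P_w-P_w\|=O_P(n^{-1/2}). \tag{A.2}
$$

*Step 1: long words are deleted.* Let $\mathcal R$ be the set of empirical distributions of at most $n$ letters, so that $\operatorname{card}(\mathcal R)\le(n+1)^k$. Fix $r,s\in\mathcal R$, a letter $u$, and integers $0\le i\le j<n$ with $j-i\ge p$. Put $W=X_{i+1}^j$. For $j<t\le n$, let $\mu_t$ be the conditional law of $X_t$ given $X_1^{t-1}$, and define
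$$
q_t=\begin{cases}
r&\text{if }Wu\text{ is a prefix of }X_1^{t-1},\\
s&\text{if }W\text{ is a prefix of }X_1^{t-1}\text{ but }Wu\text{ is not},\\
\mu_t&\text{otherwise,}
\end{cases}
\qquad
L=\prod_{t=j+1}^n\frac{q_t(X_t)}{\mu_t(X_t)}.
$$
Each $q_t$ is a probability vector determined by $X_1^{t-1}$. So each factor has conditional mean at most one, and $\mathbb E[L]\le1$. Markov's inequality, summed over all choices of $(r,s,u,i,j)$, and (2.1) yield
$$
\mathbb P[\max\log(L)\ge K_n]\le kn^2(n+1)^{2k}e^{-K_n}\to0. \tag{A.3}
$$

Now let $wu$ be any word in the initial tree with $|w|\ge p$. Take $r=\hat P_{wu}$ and $s=\hat P_w$, and let $X_{i+1}^j$ be the earliest occurrence of $w$ [$i=j=0$ if $w$ is empty]. Every letter following an occurrence of $w$ comes at a time $t>j$, and at such a time $\mu_t=P_w$ by the Markov property. For this choice, almost surely,
$$
\begin{aligned}
\log(L)&=\sum_aN(awu)\log\frac{r(a)}{s(a)}+\sum_aN(aw)\log\frac{s(a)}{P_w(a)}\\
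&=\Delta_{wu}+N_-(w)D(\hat P_w\,\|\,P_w)\ \ge\ \Delta_{wu}.
\end{aligned}
$$
By (A.3), with probability tending to one, all these $\Delta_{wu}$ are smaller than $K_n$. All words longer than $p$ are then deleted.

*Step 2: relevant words are retained.* Suppose that $|wu|\le p$ and $P_{wu}\ne P_w$. By Pinsker's inequality and (A.2),
$$
\frac{\Delta_{wu}}n\ge\frac{N_-(wu)}{2n}\|\hat P_{wu}-\hat P_w\|^2\to\frac{P(wu)}2\|P_{wu}-P_w\|^2>0
$$
in probability. Since $K_n=o(n)$, with probability tending to one all these finitely many words are in the initial tree and are never deleted.

On the events of Steps 1 and 2, consider any past $x$. Its prefixes $wu$ with $|\hat c(x)|<|wu|\le p$ are not retained, so each satisfies $P_{wu}=P_w$. Hence $P_{\hat c(x)}=P_{x[p]}$, and (A.2) completes the proof. □

The last lemma concerns finite chains. Distributions are rows, functions are columns, and $\mathbf 1$ is the constant function one.

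**Lemma A.3** *Let $M$ be a finite stochastic matrix with $M^t\to\mathbf 1\pi$ as $t\to\infty$. Every stochastic matrix $Q$ in some neighborhood $U$ of $M$ has a unique stationary law $\pi_Q$. For every function $g$ there is a number $0\le\sigma_g^2(Q)\le const.\,\|g\|_\infty^2$ such that the stationary $Q$-chain $(Y_t)$ satisfies*
$$
\Big|\ell^{-1}\operatorname{Var}_Q\Big(\sum_{t=1}^\ell g(Y_t)\Big)-\sigma_g^2(Q)\Big|\le const.\,\|g\|_\infty^2\,\ell^{-1/2}. \tag{A.4}
$$
*The constants do not depend on $Q\in U$, $g$ or $\ell\ge1$. Both $\pi_Q$ and $\sigma_g^2(Q)$ are Lipschitz functions of $Q\in U$.*

*Proof:* The matrix $I-M+\mathbf 1\pi$ is invertible. Indeed, if it annihilates $f$, multiplication by $\pi$ gives $\pi f=0$, and then $f=M^tf\to0$. By Cramer's rule,
$$
Z_Q=(I-Q+\mathbf 1\pi)^{-1}
$$
exists and is bounded and Lipschitz on a small neighborhood $U$ of $M$. Any stationary law of $Q$ satisfies $\pi_Q(I-Q+\mathbf 1\pi)=\pi$. Thus $\pi_Q=\pi Z_Q$ is unique and Lipschitz.

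Put $f=Z_Qg$. Then $f-Qf=g-(\pi_Qg)\mathbf 1$, and so
$$
\sum_{t=1}^\ell\big(g(Y_t)-\pi_Qg\big)=\sum_{t=1}^\ell\xi_t+f(Y_1)-f(Y_{\ell+1}),\qquad \xi_t=f(Y_{t+1})-Qf(Y_t). \tag{A.5}
$$
The $\xi_t$ are martingale differences. Define $\sigma_g^2(Q)$ as their common variance,
$$
\sigma_g^2(Q)=\pi_Q\big(f^2-(Qf)^2\big)\le\|f\|_\infty^2\le const.\,\|g\|_\infty^2.
$$
This is Lipschitz in $Q$. By the Cauchy–Schwarz inequality, the second moment of (A.5) differs from $\ell\sigma_g^2(Q)$ by at most $4(\ell^{1/2}+1)\|f\|_\infty^2$, which proves (A.4). □

**Proof of Theorem 3.2.** Put $h=\max(p,m)$. By Lemma A.1, the blocks $Y_t=X_{t-h+1}^t$ form a stationary chain on $\mathcal X^h$. Its transition matrix $M$ moves $y$ to $(ay)[h]$ with probability $P_{y[p]}(a)$. This is defined for every $y$, because $P(y[p])>0$. For $t\ge h$ we have
$$
M^t(y,z)=\mathbb P\big[Y_t=z\mid X_{-p+1}^0=y[p]\big],
$$
which tends to $P(z)$ by (A). So Lemma A.3 applies to $M$.

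By Lemma A.2, with probability tending to one, the bootstrap blocks form a stationary chain on the same space with a transition matrix $\hat M_n\in U$. Set $\hat M_n=M$ outside this event. The same lemma gives $\|\hat M_n-M\|=O_P(n^{-1/2})$.

Regard $g$ as a function of a block. Applying (A.4) with $\ell=n-m+1$ to both chains, and then the Lipschitz property, we obtain
$$
n\operatorname{Var}^*(\hat\theta_n^*)-n\operatorname{Var}(\hat\theta_n)=\sigma_g^2(\hat M_n)-\sigma_g^2(M)+O_P(n^{-1/2})=O_P(n^{-1/2}).\qquad\square
$$

**Proof of Theorem 3.1.** We use the martingale central limit theorem in the following form [Hall and Heyde, 1980, Ch. 3.2]. If the entries in row $n$ of a martingale difference array are bounded by a constant tending to zero, and the sums of their conditional variances converge in probability to a constant $\sigma^2$, then the row sums converge in law to $\mathcal N(0,\sigma^2)$.

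Keep the notation of the previous proof. Let $Q_n\to M$ be a deterministic sequence of block transition matrices, and fix $g$. In (A.5) with $Q=Q_n$, the $\xi_t$ are uniformly bounded. Their conditional variances are $V_n(Y_t)$, where $V_n=Q_n(f^2)-(Q_nf)^2$ is also uniformly bounded. The average $\ell^{-1}\sum_{t\le\ell}V_n(Y_t)$ has mean $\sigma_g^2(Q_n)\to\sigma_g^2(M)$, and it has variance $O(1/\ell)$ by Lemma A.3 applied to $V_n$. Hence (A.5), divided by $\ell^{1/2}$, converges in law to $\mathcal N(0,\sigma_g^2(M))$.

Let $\nu_n$ be the stationary law of $m$ letters under $Q_n$, and let $\hat\nu_n$ be its empirical version. Then $\nu_n\to P^{(m)}$. By the Cramér–Wold device, $n^{1/2}(\hat\nu_n-\nu_n)$ converges to a Gaussian vector $G$ whose law does not depend on the sequence $(Q_n)$. Writing $T'$ for the derivative of $T$ at $P^{(m)}$, continuous differentiability gives
$$
n^{1/2}\big(T(\hat\nu_n)-T(\nu_n)\big)=n^{1/2}T'(\hat\nu_n-\nu_n)+o_P(1)\Rightarrow T'G.
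$$
The limit is a nondegenerate normal law, so the distribution functions converge uniformly.

Apply this first with $Q_n=M$. Then apply it with $Q_n=\hat M_n$ along any subsequence on which $\hat M_n\to M$ almost surely. Every subsequence has a further subsequence of this kind, which proves the assertion. □

**Remark A.1.** Under the original hypotheses of Theorem 3.2, there is a second, independent reason why $p<\infty$. It uses only (A) and the requirement $p_{min,T}^{-1}=O(p_n)$ from (B1').

If $p=\infty$, then $\vartheta=\max_aP(a)<1$, and $\tau_n^T$ contains a word $w$ of length $p_n=d_n$. Put $b=\lfloor d_n^{1/2}\rfloor$ and keep only the letters of $w$ in positions $b,2b,\ldots,b^2$. Repeated use of the mixing inequality gives
$$
p_{min,T}\le P(w)\le\vartheta^b+b\,\alpha(b)=o(1/d_n),
$$
a contradiction. A tree with a single infinite branch may well have only $O(p_n)$ terminal nodes after truncation, but its deepest nodes are too improbable for (B1').

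## References

[1] Bouzebda, S. and Trevezas, S. (2027). Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987.

[2] Bühlmann, P. (2001). Sieve bootstrap with variable length Markov chains for stationary categorical time series. Second revision, May 2001, ETH Zürich. Published in J. Amer. Statist. Assoc. **97** (2002). [Our references are to the May 2001 version.]

[3] Bühlmann, P. and Wyner, A.J. (1999). Variable length Markov chains. Ann. Statist. **27**, 480–513.

[4] Collet, P., Duarte, D. and Galves, A. (2005). Bootstrap central limit theorem for chains of infinite order via Markov approximations. arXiv:math/0505232.

[5] Datta, S. and McCormick, W.P. (1995). Some continuous Edgeworth expansions for Markov chains with applications to bootstrap. J. Multiv. Anal. **52**, 83–106.

[6] Ferrari, F. (1999). Estimation of general stationary processes by variable length Markov chains. Preprint, ETH Zürich.

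[7] Ferrari, F. and Wyner, A.J. (2003). Estimation of general stationary processes by variable length Markov chains. Scand. J. Statist. **30**, 459–480.

[8] Garivier, A. and Leonardi, F. (2011). Context tree selection: a unifying view. Stoch. Proc. Appl. **121**, 2488–2506.

[9] Gordin, M.I. and Lifšic, B.A. (1978). The central limit theorem for stationary Markov processes. Soviet Math. Dokl. **19**, 392–394.

[10] Hall, P. and Heyde, C.C. (1980). Martingale Limit Theory and Its Application. Academic Press.

[11] Kulperger, R.J. and Prakasa Rao, B.L.S. (1989). Bootstrapping a finite state Markov chain. Sankhya Ser. A **51**, 178–191.

[12] Künsch, H.R. (1989). The jackknife and the bootstrap for general stationary observations. Ann. Statist. **17**, 1217–1241.

[13] Rissanen, J. (1983). A universal data compression system. IEEE Trans. Inform. Theory **29**, 656–664.

[14] Schweitzer, P.J. (1968). Perturbation theory and finite Markov chains. J. Appl. Probab. **5**, 401–413.

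[15] Su, Z., Banerjee, I. and Klabjan, D. (2026). Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.

[16] Weinberger, M.J., Rissanen, J. and Feder, M. (1995). A universal finite memory source. IEEE Trans. Inform. Theory **41**, 643–652.
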